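# A PREDICTOR-CORRECTOR ALGORITHM WITH SUBLOGARITHMIC ORACLE COMPLEXITY FOR INFINITELY SMOOTH CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the evaluations of $f$ and $\nabla f$ needed to minimize a convex function $f$ to accuracy $\epsilon$ over a known polytope, or any known convex body, in $\Re^n$. Evaluations are exact and may be made in a fixed ball around the feasible set. Other computations are not counted. Cutting planes need $O(n\log\frac1\epsilon)$ evaluations. We show that smoothness alone improves this bound at high accuracy, with no assumption on the minimizers. For analytic functions with a fixed analyticity constant, $\tilde O(n^{7/2}(\log\frac1\epsilon)^{9/10})$ evaluations suffice. If the $p$-th derivative is bounded, the coefficient of $\log\frac1\epsilon$ is $\tilde O(n^{7/2}p^{-1/4})$. Hence one method converges superlinearly in value on every convex $C^\infty$ function. For deterministic methods we also prove lower bounds of order $(\log\frac1\epsilon)^{1/2-o(1)}$ and $\frac np\log\frac1\epsilon$, respectively.

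*2020 Mathematics Subject Classification.* 90C25, 90C60.

*Key words and phrases.* Linearly constrained convex optimization, predictor-corrector algorithm, oracle complexity, superlinear convergence, degenerate minimizer.

## 1. Introduction

Interior point methods solve linear optimization problems in $O(\sqrt n\log\frac1\epsilon)$ iterations. Nesterov and Nemirovskii [12] extended this bound to objectives compatible with a self-concordant barrier. Darvay [5], following Zhang, Bai and Wang [15], stated it for linearly constrained convex optimization (LCCO), assuming only that $f$ is convex and of class $C^2$. His analysis needs the equation $A^Ty+s=\nabla f(x)$ to survive a Newton step, which is guaranteed only for quadratic $f$. So the underlying question remains: what does smoothness alone give at high accuracy?

The center of gravity method needs $O(n\log\frac1\epsilon)$ evaluations, which is optimal for general convex functions [10]. To our knowledge, no better dependence on $\epsilon$ was known for the classes of $C^\infty$ or analytic convex functions. Dimension-free methods that exploit higher derivatives have complexity polynomial in $1/\epsilon$ [1, 11]. Fast local rates at degenerate minimizers rest on growth conditions, as in [6], and smooth convex functions can be much wilder [2]. The recent algorithm of Slot, Steurer and Wiedmer [14] for convex polynomials uses the ellipsoid method.

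In the evaluation model of Section 2 we prove the following.

- If the $p$-th derivative is bounded, then as $\epsilon\to0$ the optimal coefficient of $\log\frac1\epsilon$ for deterministic methods lies between $\Omega(n/p)$ and $\tilde O(n^{7/2}p^{-1/4})$ (Theorems 4.4 and 5.1). So the coefficient $O(\sqrt n)$ is attainable for $p\ge n^{13}$ and impossible for $p=o(\sqrt n)$.
- For analytic functions with a fixed analyticity constant, the worst-case exponent of $\log\frac1\epsilon$ lies between $1/2$ and $9/10$ in every dimension (Theorems 4.5 and 5.2).
- One method converges superlinearly in value on every convex $C^\infty$ function, including those with infinitely flat or non-isolated minimizers (Theorem 4.6).

The idea is that, at most scales, $f$ looks like a monomial $t^m$ along the direction $v$ in which its level sets shrink fastest. Newton's method is slow on the equation $\partial_vf=0$. In the spirit of [5] we transform the equation first, and linearize $f(x+Rv)=f(x-Rv)$ for a large $R$. This is the predictor. The remaining directions shrink slowly, so a cutting-plane corrector handles them cheaply.

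Several tools are borrowed. Sections and their engulfing property come from Monge–Ampère theory [3]. The monomial picture is a multiscale relative of Schulz's normal form [13]. Small-ball subproblems appear in [4], simplex exchange in [9], and shallow cuts in [7].

Throughout, $|\cdot|$ is the Euclidean norm, $B$ is the closed unit ball, $0<\epsilon\le1/4$ and $\Lambda=\log\frac1\epsilon$. Constants in $O(\cdot)$ are absolute, and $\tilde O$ hides logarithms of $n$, $p$ and $\Lambda$.

Section 2 collects the tools. Section 3 analyses the predictor-corrector step, and Section 4 the full algorithm. Section 5 gives the lower bounds.

## 2. Sections and Cutting Planes

Consider the problem
$$f^*=\min\{f(x):x\in P\},$$
where $P\subseteq B$ is a known convex body. A bounded LCCO problem has this form after scaling and restriction to its affine hull. For $p\ge2$ and $L\ge1$, let $\mathcal F_p(L)$ be the class of convex $C^p$ functions $f:2B\to[0,1]$ with
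$$|D^pf(x)[h,\dots,h]|\le p!\,(L|h|)^p .$$
Put $\mathcal A(L)=\bigcap_p\mathcal F_p(L)$. Every convex $f:2B\to[0,1]$ that is analytic near $2B$ lies in some $\mathcal A(L)$. An *evaluation* returns $f(x)$ and $\nabla f(x)$ exactly, at a point $x\in2B$. Only evaluations are counted.

Until Theorem 4.4 we assume $f\in\mathcal F_p(L)$ and $p\ge256n^6$. We set
$$M=\lfloor(p/n^6)^{1/4}\rfloor,\quad b=n\log(np),\quad \sigma=C_0n^2M^3b,\quad T=100p\sigma,$$
$$\lambda=\frac1{100p^2},\quad \delta=\frac1{100nM^2},\quad \nu=e^{-500p\sigma},\quad \varrho(\eta)=\frac{\eta^{1/p}e^{-1000\sigma}}L\quad(0<\eta\le e^T).$$
The letter $K$ stands for any quantity $e^{O(Mb)}$. The absolute constant $C_0$ is chosen last, so that in particular $K^{O(n)}\le e^{\sigma/(100M)}$.

Within distance $e^{500\sigma}\varrho(\eta)$ of a point of $P$, the function $f$ differs by at most $\nu\eta$ from its Taylor polynomial of degree $p-1$. This lets us apply Markov's inequality to $f$ on short segments. We use it in the following form. If $u=\sum_{k<p}u_kt^k$ and $|u|\le1$ on $[0,1]$, then
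$$|u_k|\le(2p^2)^k/k!,\qquad |u(t)-u(0)|\le1/20\quad\text{for }|t|\le2\lambda.\tag{1}$$

For $x\in P$ define the *section*
$$S(x,\eta)=\{h:\ |h|\le\varrho(\eta),\ f(x+h)+f(x-h)-2f(x)\le\eta\}.$$
It is the unit ball of a norm $\|\cdot\|_{x,\eta}$. With $\pi_k$ the Taylor term of degree $k$ at $x$, put
$$N_{x,\eta}(h)=\max\Big\{|h|/\varrho(\eta),\ \max_{2\le k<p}(|\pi_k(h)|/\eta)^{1/k}\Big\}.$$
We say that $\Theta=\{x\in P:f(x)\le\tau\}$ has *level* $\eta$ if $\eta\le\tau-f^*\le2\eta$. The first lemma compares sections.

**Lemma 2.1** *Let $\Theta$ have level $\eta_0\le\eta$.*

*(i) $\frac14\|h\|_{x,\eta}\le N_{x,\eta}(h)\le2p^2\|h\|_{x,\eta}$ for all $x\in P$.*

*(ii) If $x,x'\in\Theta$ and $y=\mu x+(1-\mu)x'$ with $0<\mu\le1$, then $\mu S(x,\eta)\subseteq7S(y,\eta)$.*

*(iii) If $x,y\in\Theta$ and $|x-y|\le20\varrho(\eta_0)$, then $S(x,\eta)\subseteq O(p^2)S(y,\eta)$ and $\|x-y\|_{y,\eta}=O(p^2)$.*

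Proof: (i) If $N_{x,\eta}(h)\le1/4$, summing the Taylor terms gives $h\in S(x,\eta)$. If $h\in S(x,\eta)$, then $f(x+th)-f(x)-t\nabla f(x)^Th$ lies in $[0,\eta]$ for $|t|\le1$, and (1) applies.

(ii) For $h\in S(x,\eta)$ we have $f(y\pm\mu h)\le\mu f(x\pm h)+(1-\mu)f(x')$. So the second difference at $y$ along $\mu h$ is at most $7\eta$. About $x'$ this uses only $f(x')\le f^*+3\eta_0$.

(iii) By (1), the point $x'=y-\lambda(x-y)$ has $f(x')\le f^*+3\eta_0$. So the proof of (ii) applies with $\mu=\lambda/(1+\lambda)$. Also, the second difference at $y$ along $\lambda(x-y)$ is at most $5\eta_0$. ■

Sections can be approximated with few evaluations.

**Lemma 2.2** *Suppose $\|\cdot\|_{x,\eta}$ is known within a factor $e^d$, where $d\ge2$. Then $O(n\log d)$ evaluations determine it within a factor $e^{O(n)}$.*

Proof: On any line, bisection on the exponent finds $u$ with $1<\|u\|\le2$. A separating hyperplane at $u$ gives a linear form $w$ with $w(u)=1$ and $|w(h)|\le\|h\|$. Do this $n$ times, choosing $u_j$ in the kernels of $w_1,\dots,w_{j-1}$. The matrix $(w_i(u_j))$ is unit triangular with entries of modulus at most 2. Hence $3^{-n}\max|t_j|\le\|\sum t_ju_j\|\le2n\max|t_j|$. ■

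Fix $x\in P$ and $\eta\le1$. For $s\ge-T$ write $N_s=N_{x,\eta e^{-s}}$ and $S_s=S(x,\eta e^{-s})$. The basic observation is that, for $h\neq0$,
$$s\mapsto\log N_s(h)\text{ is convex and piecewise linear, with slopes in }\{\tfrac12,\tfrac13,\dots,\tfrac1p\}.\tag{2}$$
For $0<a\le T$, let $\alpha(h)$ and $\beta_a(h)$ be its mean slopes on $[-T,0]$ and on $[0,a]$. For a subspace $U$ put $V_U(s)=-\log\mathrm{vol}(S_s\cap U)$ and
$$\Delta_U(a)=\frac{V_U(a)-V_U(0)}a-\frac{V_U(0)-V_U(-T)}T .$$
When $\Delta_U(a)$ is small, past rates of shrinking control future ones.

**Lemma 2.3** *We have $\Delta_U(a)\ge-O(b/a)$, and $\Delta_U(a')\le\Delta_U(a)+O(b/a')$ for $0<a'<a$. Moreover,*
$$\max_U\beta_a\le\max_U\alpha+\Delta_U(a)+O(b/a).$$

Proof: Take any interval of values of $s$. By John's theorem, the norms at its two ends are within a factor $\sqrt n$ of Euclidean norms on $U$. Let $u_i$ be a basis of determinant one that is orthogonal for both, and put $\Phi(s)=\sum\log N_s(u_i)$.

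The function $\Phi$ is convex, and $V_U=\Phi+O(b)$ at both ends. Since $S_s\cap U$ contains the cross-polytope with vertices $\pm u_i/(4N_s(u_i))$, we have $V_U\le\Phi+O(b)$ everywhere. So $V_U$ exceeds its chords by at most $O(b)$. This gives the first two claims.

Now use the interval $[-T,a]$, and put $d=\Phi(0)-V_U(0)\ge-O(b)$. Then
$$\sum_i(\beta_a(u_i)-\alpha(u_i))=\Delta_U(a)-d/a-d/T+O(b/a),$$
and every summand is nonnegative. Let $h=\sum t_iu_i$. Replacing $u_i$ by $h$ in the cross-polytope gives $|t_i|N_0(u_i)\le e^{d+O(b)}N_0(h)$. Hence $\beta_a(h)\le\max_i\beta_a(u_i)+d/a+O(b/a)$, and the last claim follows. ■

For a simplex $\Omega$, let $\Omega^+$ be the set of points whose barycentric coordinates all lie in $[-3,3]$. We say that $\Omega$ *rounds* $\Theta$ if $\Omega\subseteq\Theta\subseteq\Omega^+$. The next lemma is standard. It rests on Grünbaum's theorem [8]: a cut through the centroid retains at most a fraction $1-1/e$ of the volume.

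**Lemma 2.4** *Let $\Omega\subseteq\Theta=\{x\in P:f(x)\le\tau\}$ be a known simplex, and let $0<\mu\le1\le\kappa$.*

*(i) Let $Z$ be a known compact convex set with $Z-\Omega\subseteq\kappa(\Omega-\Omega)$. Then $O(n\log(2\kappa/\mu))$ evaluations give either a point of $\Theta$ in $Z+\mu(\Omega-\Omega)$, or a polyhedron that contains $\Theta$ and misses $Z$.*

*(ii) We can round $\Theta$ with $O(n^2\log(2n)\,(1+\log(\mathrm{vol}\,\Theta/\mathrm{vol}\,\Omega)))$ evaluations.*

*(iii) If $\Omega$ rounds $\Theta$, then $O(n\log(2n/\mu))$ evaluations give $x\in P$ with $f(x)-f^*\le\mu(\tau-f^*)$.*

Proof: (i) Cut $Z+\mu(\Omega-\Omega)$ at its centroid for as long as the centroid lies outside $\Theta$. If some $z\in Z$ satisfies all the cuts, then $z+\frac\mu\kappa(\Omega-z)$ survives. Comparing volumes bounds the number of steps.

(ii) Apply (i) with $\mu=1$ to the facets of $\Omega^+$. If all of them miss $\Theta$, we are done. Otherwise we find a point of $\Theta$ with a coordinate of modulus at least 2. Exchanging it for the corresponding vertex doubles the volume.

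(iii) Apply gradient cuts at the centroid, starting from $P\cap\Omega^+$. Within the stated number of steps, some cut removes a point of $x^*+\mu(\Theta-x^*)$, where $x^*$ is a minimizer. That centroid is the required point. ■

## 3. Predictor-Corrector Algorithm

Let $\Theta$ have level $\eta\le1$. Let $y\in\Theta$, $r\le\varrho(\eta)$ and $Z=P\cap(y+2rB)$. Assume that $\|\cdot\|_{y,\eta}$ is known within a factor $e^{O(T)}$.

**Algorithm 3.1** *Let $R=e^{10\sigma}$, $\Gamma=e^{20\sigma/M}$ and $K_1=e^{C_1Mb}$, where $C_1$ is a large absolute constant. Let $|\cdot|_0$ and $|\cdot|_1$ be the approximations of $\|\cdot\|_{y,\eta}$ and $\|\cdot\|_{y,\eta e^T}$ given by Lemma 2.2.*

**begin**
&emsp;$U:=\Re^n$; $\Pi:=\mathrm{id}$; $q:=0$; $D:=\{x\in Z:|x-y|_0\le K_1\}$;
&emsp;**while** some $v\in U$ has $|v|_0=1$ and $|v|_1\le e^{-T/M}$ **do begin** (predictor)
&emsp;&emsp;choose such a $v$ with $|v|_1$ least;
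&emsp;&emsp;$m:=$ the integer nearest to $T/\log(1/|v|_1)$;
&emsp;&emsp;$\omega:=f(y+Rv)-f(y-Rv)$; $w:=\nabla f(y+Rv)-\nabla f(y-Rv)$;
&emsp;&emsp;$\ell(x):=w^Tx/w^Tv$; $\chi(x):=\ell(x-y)+(\omega-2R\nabla f(y)^Tv)/w^Tv$;
&emsp;&emsp;$\psi(t):=(\omega t+\frac12w^Tv\,t^2)/(2R)$;
&emsp;&emsp;**if** $m=2$ **then** $q(x):=q(x)+\psi(\ell(\Pi x-y))$ and $\Pi x:=\Pi x-\ell(\Pi x-y)v$
&emsp;&emsp;**else** $D:=\{x\in D:|\chi(\Pi x)|\le K_1e^{-4\sigma/m}\}$;
&emsp;&emsp;$U:=U\cap\ker\ell$;
&emsp;**end**
&emsp;$W:=\frac\lambda{2\Gamma}(D-D)$; $X:=D+W$;
&emsp;**repeat** $\lceil3n\log(3\Gamma/\lambda)\rceil$ **times begin** (corrector)
&emsp;&emsp;$c:=$ the centroid of $X$; choose $z\in D\cap(c+W)$;
&emsp;&emsp;$l:=$ the linearization of $f\circ\Pi$ at $z$;
&emsp;&emsp;$x:=$ a minimizer of $l+q$ on $D\cap(c+W)$; evaluate $f(x)$;
&emsp;&emsp;cut $X$ through $c$, keeping $\{x'\in D:(l+q)(x')<(l+q)(x)\}+W$;
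&emsp;**end**
&emsp;return the best $x$;
**end.**

The corrector works in the affine hull of $D$. Its cut exists because the set to be kept is convex and does not contain $c$.

Call $\theta\in Z\cap\Theta$ *regular* if $\Delta_{\Re^n}(8\sigma)\le\delta$ at the point $\theta$ and level $\eta$. In this section we assume that a regular point exists. For the analysis we translate and scale so that $\theta=0$ and $\eta=1$, and we take $N_s$ at $\theta$.

Put $G(x)=f(x)-f(0)-\nabla f(0)^Tx\ge0$, and let $\pi$ be its Taylor polynomial of degree $p-1$. At every point used below, $|G-\pi|\le\nu$. By Lemma 2.1 and (1):

- $N_0(y)$ and $G(y)$ are at most $K$;
- $|\cdot|_0$ and $|\cdot|_1$ are within a factor $e^{O(b)}$ of $N_0$ and $N_{-T}$;
- $N_s(h)\le1/4$ implies $G(h)\le e^{-s}$.

Writing $x+h=(1-\lambda)\frac x{1-\lambda}+\lambda\frac h\lambda$ and using (1), we also get
$$G(x+h)\le2G(x)+G(h/\lambda)+3\nu.\tag{3}$$
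We rescale each $v$ so that $N_0(v)=1$, keeping $Rv$ fixed. This changes $R$, $\ell$ and $\chi$ by factors $e^{O(b)}$, and leaves $\Pi$ and $q$ unchanged. In particular $e^{9\sigma}\le R\le e^{11\sigma}$.

The key lemma describes one predictor step.

**Lemma 3.1** *Suppose $N_s(v)=e^{s/m}$ for $-T/2\le s\le a$, where $m\le M$ and $4\sigma\le a\le8\sigma$. Let $g(x)$ be the coefficient of $t^{m-1}$ in $\pi(x+tv)$. Then $m$ is even, $w^Tv>0$, and $|g(0)|\le e^{-a/m}$. Moreover:*

*(i) $|\ell(x)|\le Ke^{-s/m}N_s(x)$ for all $x$ and $0\le s\le a$.*

*(ii) If $m\ge4$ and $N_0(x)\le e^\sigma$, then $|\chi(x)|\le|g(x)|+e^{-5\sigma}(1+G(x))$.*

*(iii) If $m=2$, $N_0(x)\le e^{\sigma/4}$ and $t=\ell(x-y)$, then $|f(x)-f(x-tv)-\psi(t)|\le e^{-4\sigma}(1+G(x))$.*

Proof: Write $\pi(x+tv)=\sum g_k(x)t^k$, so $g=g_{m-1}$. Put $R_0=e^{T/(2m)}\ge e^{100\sigma}$. The hypothesis gives $|g_m(0)|=1$, together with $|g_k(0)|\le e^{-a(m-k)/m}$ for $k<m$ and $|g_k(0)|\le R_0^{m-k}$ for $k>m$. Since $G(\pm v)\ge0$, the number $m$ is even and $g_m(0)=1$.

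*Coefficients on parallel lines.* Let $N_0(x)\le e^\sigma$. All slopes in (2) are at least $1/p$, so $N_{-T/2}(x)\le e^{-49\sigma}$.

Suppose $-T/2\le s\le a$ and $G(x)\le e^{-s}$. By (3), $G(x+tv)\le4e^{-s}$ for $|t|\le\lambda e^{-s/m}/4$. Hence (1) gives
$$|g_k(x)|\le5(800p^4)^ke^{-s(1-k/m)}.\tag{4}$$
We use this with $s=-T/2$ for $k>m$, and with $e^{-s}=1+G(x)$ for $k\le m-2$.

To treat $k=m$, put $\bar x=e^{49\sigma}x/8$. For $|t|\le R_0/8$, the convex function $\mu\mapsto G(\mu\bar x+tv)$ maps $[-1,1]$ into $[0,R_0^m]$. So $|G(x+tv)-G(tv)|\le8e^{-49\sigma}R_0^m$, and (1) gives $|g_m(x)-1|\le Ke^{-49\sigma}$. Altogether, for $|t|\le R$,
$$G(x+tv)=t^m+\sum_{k<m}g_k(x)t^k+O(e^{-20\sigma}R^{m-2}),\tag{5}$$
where $|g_k(x)|\le K(1+G(x))$ for $k\le m-2$.

*The function $g$ is almost affine.* The functions $u_\pm(x)=(G(x\pm Rv)-R^m)/R^{m-1}$ are convex, and by (5)
$$u_\pm(x)=\pm g(x)+O(e^{-8\sigma}(1+G(x))).$$
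Let $l_\pm\le u_\pm$ be their linearizations at $y$. The point $z=y-e^{-2\sigma}(x-y)$ has $G(z)\le K$ by (3). So the affine function $l_++l_-$ is at least $-Ke^{-8\sigma}$ at $y$ and at most $Ke^{-8\sigma}$ at $z$. It is therefore at least $-Ke^{-6\sigma}$ at $x$.

The two numbers $l_\pm(x)\mp g(x)$ are thus bounded above, and their sum is bounded below. For $\tilde g=(l_+-l_-)/2$ this gives
$$|\tilde g(x)-g(x)|\le e^{-5\sigma}(1+G(x)).\tag{6}$$
Explicitly,
$$2R^{m-1}\tilde g(x)=\omega+w^T(x-y)-2R\nabla f(0)^Tv.$$
Since $g(v)-g(0)=m+O(K/R_0)$, inequality (6) yields $w^Tv=2R^{m-1}(m+O(e^{-5\sigma}))$.

(i) Let $N_s(x)=1/4$. By (4) and (6), both $\tilde g(x)$ and $\tilde g(0)$ have modulus at most $Ke^{-s/m}$. The claim follows by homogeneity.

(ii) We have $(m+O(e^{-5\sigma}))\chi=\tilde g-R^{2-m}\nabla G(y)^Tv$. By (3) and convexity, $|\nabla G(y)^Tv|\le K$. Now apply (6).

(iii) Put $x'=x-tv$. By (i) and (3), $|t|\le Ke^{\sigma/4}$ and $G(x')\le2G(x)+Ke^{\sigma/2}$. By (5),
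$$f(x)-f(x')=(\nabla f(0)^Tv+g(x'))t+t^2+O(e^{-20\sigma}).$$
Since $\ell(x'-y)=0$, we have $\nabla f(0)^Tv+\tilde g(x')=\omega/(2R)$. Also $w^Tv/(4R)=1+O(e^{-5\sigma})$. Now apply (6) at $x'$. ■

Next we verify the hypothesis of Lemma 3.1 throughout the loop.

**Lemma 3.2** *Each predictor step satisfies the hypothesis of Lemma 3.1 with the computed value of $m$, and these values are nondecreasing. On the final subspace $U$ we have $N_{4\sigma}\le e^{16\sigma/M}N_0$.*

Proof: Let $a_i=8\sigma-4\sigma i/n$. We show by induction that, after $i$ steps,
$$\Delta_U(a_i)\le\delta+i\cdot O(Mb/\sigma).$$
The right side is at most $3\delta/2$ for large $C_0$. If the loop stops, then $\max_U\alpha\le1/M+O(b/T)$. Lemma 2.3 then gives $\beta_{a_i}\le2/M$ on $U$, which is the last claim.

Otherwise $v$ maximizes $\alpha$ on $U$ up to $O(b/T)$, so $\beta_{a_i}(v)-\alpha(v)\le2\delta$. Let $1/m$ be the right slope of $\log N_s(v)$ at 0. It lies between $\alpha(v)$ and $\beta_{a_i}(v)$. Hence $m\le M$, and $m$ is the computed integer. Since $\max_U\alpha$ cannot increase when $U$ shrinks, the values of $m$ are nondecreasing.

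By (2), a slope above $1/m$ before $a_{i+1}$ would give $\beta_{a_i}(v)\ge1/m+1/(2nM^2)$. A slope below $1/m$ after $-T/2$ would give $\alpha(v)\le1/m-1/(4M^2)$. Both are impossible, so Lemma 3.1 applies with $a=a_{i+1}$.

We now have $|\ell(x)|N_s(v)\le KN_s(x)$ on $U$ for $s=0$ and $s=a_{i+1}$. This also holds for $s=-T$, because $v$ almost maximizes $\alpha$. Recall that $\ell(v)=1$. The volume of a symmetric convex body is within a factor $n$ of its width times the volume of its central slice. So at these three values of $s$,
$$V_{U\cap\ker\ell}(s)=V_U(s)-\log N_s(v)+\mathrm{const}+O(Mb).$$
As $\log N_s(v)$ is convex, $\Delta_{U\cap\ker\ell}(a_{i+1})\le\Delta_U(a_{i+1})+O(Mb/\sigma)$. Lemma 2.3 completes the induction. ■

After the predictor, $f$ is close to a known quadratic plus a function that is almost affine on a large part of $D$.

**Lemma 3.3** *At the end of the predictor, $q$ is convex, and for $N_0(x)\le e^{\sigma/8}$*
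$$|f(x)-f(\Pi x)-q(x)|\le e^{-3\sigma}(1+G(x)).\tag{7}$$
*Moreover $0\in D$, and the second difference of $f\circ\Pi$ at $0$ along any vector of $(D-D)/\Gamma$ is $O(e^{-3\sigma})$.*

Proof: Each $\psi$ is convex, hence so is $q$. The successive projections of $x$ have $N_0\le K^ne^{\sigma/8}\le e^{\sigma/4}$ and $G\le K(G(x)+e^{\sigma/2})$. Summing Lemma 3.1(iii) gives (7).

Let $U'$ be the subspace reached after the steps with $m=2$. For $h\in U'$ we have $\Pi h=\Pi0+h$ and $q(h)=q(0)$. So (7) gives
$$f(\Pi0+h)=f(h)-q(0)+O(e^{-3\sigma})\qquad(h\in U',\ N_0(h)\le1/4).\tag{8}$$
A direction $v$ with $m\ge4$ lies in $U'$. By (8) and (1), $|g(\Pi0)-g(0)|\le Ke^{-3\sigma}$. Lemma 3.1(ii) then gives $|\chi(\Pi0)|\le Ke^{-4\sigma/m}$. Hence $0\in D$ if $C_1$ is large.

Let $x,x'\in D$ and $h=\Pi x-\Pi x'\in U'$. Write $h=\sum t_iv_i+u$, where the sum runs over the steps with $m_i\ge4$ and $u$ lies in the final subspace. Then
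$$t_i=\ell_i(h)-\sum_{j<i}t_j\ell_i(v_j).$$
Here $|\ell_i(h)|\le Ke^{-4\sigma/m_i}$, $|\ell_i(v_j)|\le K$ and $m_j\le m_i$. So $|t_i|\le K^{O(n)}e^{-4\sigma/m_i}$ and $N_0(u)\le K^{O(n)}$. By Lemma 3.2,
$$N_{4\sigma}(h)\le K^{O(n)}e^{16\sigma/M}\le\Gamma/4.$$
Now apply (8) to $\pm h/\Gamma$. ■

It remains to analyse the corrector.

**Theorem 3.4** *If $\theta$ is regular, then Algorithm 3.1 makes $O(n\sigma/M)$ evaluations and returns $x\in Z$ with $f(x)\le f(\theta)+\eta e^{-2\sigma}$.*

Proof: The count is immediate. Initially $X\supseteq W$ and $\mathrm{vol}\,X\le(3\Gamma/\lambda)^n\mathrm{vol}\,W$. So some cut removes a point of $W$, unless $D=\{0\}$ and there is nothing to prove. In that iteration $(l+q)(x)\le(l+q)(0)$.

Put $F=f\circ\Pi-l\ge0$, $h=(x-z)/\lambda$ and $z'=z/(1-\lambda)$. On the segment from $z$ to $0$ we have $F\le F(0)$, and $F(z)=0$. So (1) gives $F(z')\le F(0)/20+O(\nu)$. Since $h\in(D-D)/\Gamma$, Lemma 3.3 gives $F(h)\le2F(0)+O(e^{-3\sigma})$.

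Now $x=(1-\lambda)z'+\lambda h$, so $F(x)\le F(0)+O(e^{-3\sigma})$. Adding $l+q$ and using (7), we obtain
$$f(x)-f(0)\le O(e^{-3\sigma})(1+G(x)).$$
Finally, $N_0(x)\le K$, so $G(tx)\le1$ for some $t\in[1/K,1]$. Also $f(tx)\ge f^*\ge f(0)-2$. Hence $-\nabla f(0)^Tx\le3K$, and $G(x)\le f(x)-f(0)+3K$. Substituting this proves the theorem. ■

## 4. Following the Level Sets

Let $\eta_j=e^{-j\sigma}$, $J=\lceil(\Lambda+1)/\sigma\rceil$, $r=\varrho(\eta_J)$ and $\gamma=1/(4n^2)$. We construct rounded sets $\Theta_j$ of level $\eta_j$, starting from $\Theta_0=P$. They are nested, and every point of $\Theta_J$ is an $\epsilon$-solution. We also keep an ellipsoid $c+E\supseteq\Theta_j+rB$, initially $2B$, with semi-axes $e_1,\dots,e_n$. Three operations are used.

*Centering.* Let $\Omega$ round $\Theta_j$. For each of the points $c'=c\pm e_i/(2n)$, apply Lemma 2.4(i) to $(c'+rB)\cap\Omega^+$ with $\mu=\gamma/2$.

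If some $c'$ is separated from $\Theta_j+rB$, perform a shallow-cut update [7] and start again. This update multiplies the volume by $e^{-\Omega(1/n)}$, and the new $E$ contains the old $E/2$. Let $k_j$ be the number of updates in iteration $j$. Since the ellipsoid always contains a ball of radius $r$,
$$k:=\sum k_j=O(n^2\log(2/r))=O(n^2(\Lambda/p+\log L+\sigma)).\tag{9}$$

Otherwise the points found span a polytope $Q\subseteq\Theta_j$ with $Q+rB+\gamma E\supseteq c+2\gamma E$. Hence
$$c+\gamma E\subseteq Q+rB\subseteq\Theta_j+rB.\tag{10}$$
Let $c_0=c$, and let $c_1,\dots,c_{2n}$ be the points $c\pm\gamma e_i/2$. Choose $y_i\in Q$ within distance $r$ of $c_i$. Write $y^j=y_0$, and approximate $S(y^j,\eta_j)$ by Lemma 2.2.

*Fast step.* Run Algorithm 3.1 at each $y_i$ with $\eta=\eta_j$, obtaining $x_i$. Put $\tau=f(x_0)+\eta_{j+1}$ and $\Theta'=\{x\in P:f(x)\le\tau\}$. By Lemma 2.2, find a norm $|\cdot|'\ge\|\cdot\|_{x_0,\eta_{j+1}}$ that is within a factor $e^{O(n)}$ of it. Put
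$$Y=\{x\in P:\ |x-x_0|'\le\tfrac12,\ \nabla f(x_0)^T(x-x_0)\le\eta_{j+1}/2\}\subseteq\Theta'.$$
Take a largest simplex in $Q'=\mathrm{conv}(Y\cup\{x_i\})$. Check that it lies in $\Theta'$, and round $\Theta'$ starting from it. By Lemma 2.4(iii), find $x'$ with $f(x')-f^*\le(\tau-f^*)/4$.

The step *succeeds* if $\tau-f(x')\le\frac32\eta_{j+1}$, which certifies that $\Theta'$ has level $\eta_{j+1}$. It is abandoned if a check fails, if an operation is undefined, or if it needs more than $C_2n^2\sigma/M$ evaluations. Here $C_2$ is a large absolute constant.

*Safe step.* By Lemma 2.4(iii), find $x$ with $f(x)\le f^*+\eta_{j+1}$, and put $\tau=f(x)+\eta_{j+1}$. Round the new set starting from $x+\frac12e^{-\sigma}(\Omega-x)$. This costs $O(n^3\sigma\log(2n))$ evaluations.

**Algorithm 4.1**

**begin**
&emsp;**for** $j:=0$ **to** $J-1$ **do begin**
&emsp;&emsp;perform the centering and try the fast step;
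&emsp;&emsp;**if** it succeeds **then** $\Theta_{j+1}:=\Theta'$ **else** obtain $\Theta_{j+1}$ by the safe step;
&emsp;**end**
&emsp;return a point of $\Theta_J$;
**end.**

The output is always correct. We must show that safe steps are rare. First, central points have almost the largest sections.

**Lemma 4.1** *Let $i\le j$, $x\in\Theta_i$ and $\eta\ge\eta_i$. Let $y\in\Theta_j$ be within distance $r$ of $c+\frac\gamma2E$, taken after the centering of iteration $j$. Then, with $d=k_{i+1}+\dots+k_j$,*
$$S(x,\eta)\subseteq O(2^dn^2p^2)\,S(y,\eta).$$

Proof: Let $w\in c+\frac\gamma2E$ be within distance $r$ of $y$. Both $x$ and $w$ lie in the ellipsoid of iteration $i$, so $x-w\in2^{d+1}E$. With $\mu=\gamma2^{-d-3}$ we can therefore write $w=\mu x+(1-\mu)w'$, where $w'\in c+\gamma E$. By (10), some $x'\in\Theta_j$ is within distance $r$ of $w'$. Then $\mu x+(1-\mu)x'$ is within distance $2r$ of $y$. Apply Lemma 2.1(ii) and (iii). ■

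This lemma supplies the initial estimates that Lemma 2.2 requires. The section $S(y^j,\eta_j)$ is within a factor $e^{O(\sigma+k_j)}$ of its predecessor, and the sections at the $y_i$ are within $O(n^2p^2)$ of it. For $j=0$ it is within a factor 2 of $\varrho(1)B$. At $x_0$ we use Lemma 2.1(iii).

Let $\Delta_j$ be the value of $\Delta_{\Re^n}(8\sigma)$ at the point $y^{j+8}$ and level $\eta_j$. Call iteration $j$ *good* if
$$100p\le j\le J-9,\qquad k_{j+1}=\dots=k_{j+8}=0,\qquad\Delta_j\le\delta/2 .$$
These conditions refer to the completed run, and the algorithm never tests them.

**Lemma 4.2** *In a good iteration the fast step succeeds.*

Proof: The ellipsoid is unchanged at iteration $j+8$. By (10), there are points $\theta_i\in\Theta_{j+8}$ within distance $r$ of $c_i$. By Lemma 4.1, the sections at $\theta_i$ and $y^{j+8}$ agree within a factor $O(n^2p^2)$ at all levels $\eta\ge\eta_{j+8}$. So $\Delta_{\Re^n}(8\sigma)$ at $\theta_i$ is at most $\Delta_j+O(b/\sigma)\le\delta$, and $\theta_i$ is regular.

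Theorem 3.4 gives $f(x_i)\le f^*+\eta_{j+1}/2$ and $|x_i-c_i|\le3r$. Hence $Q'\subseteq\Theta'$, and the final test is passed. It remains to bound the cost of rounding.

Let $H=\mathrm{conv}\{x_i\}$ and $\mu=\gamma/(2\sqrt n)$, so that $c+\mu E\subseteq H+3rB$. For $x\in\Theta'$, the point $z=x_0+\frac\mu2(x-x_0)$ is within $6r$ of some $w\in H$. Choose $w'\in H$ within $3r$ of $c-\mu(w-c)$. The points
$$\frac{\mu w+w'}{1+\mu},\qquad\frac{\mu z+w'}{1+\mu}$$
lie in $\Theta'$, within $12r$ of $x_0$. By Lemma 2.1(iii) and convexity, both lie in $x_0+e^{O(b)}(Y-x_0)$.

Therefore $z-w$, and with it $x-x_0$, lies in $e^{O(b)}(Q'-Q')$. So $\mathrm{vol}\,\Theta'$ is at most $e^{O(nb)}$ times the volume of the largest simplex in $Q'$. By Lemma 2.4(ii), rounding costs $O(n^3b\log(2n))=O(n^2\sigma/M)$ evaluations. ■

A telescoping sum counts the remaining iterations.

**Lemma 4.3** *The number of iterations that are not good is $O(n^2M^2p+J/(nM)+k)$.*

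Proof: The first two conditions exclude $O(p+k)$ iterations. Put $V_j(i)=-\log\mathrm{vol}\,S(y^j,\eta_i)$, $v_j=V_j(j)$, $d_j=b+nk_j$ and $t=100p$.

By Lemma 4.1, $|V_j(i)-V_{j-1}(i)|=O(d_j)$ for $i\le j-1$. In particular $|v_j-v_{j-1}|=O(n\sigma+d_j)$. For $t\le j\le J-9$ it follows that
$$\sigma\Delta_j=\frac{v_{j+8}-v_j}8-\frac{v_j-v_{j-t}}t+O\Big(\sum_{i=j+1}^{j+8}d_i+\frac1t\sum_{i=j-t+1}^jd_i\Big).$$
Sum over these $j$. All increments $v_i-v_{i-1}$ cancel, except for $O(t)$ of them near the ends, and those have coefficients of modulus at most 1. Hence
$$\sum\Delta_j\le O(np+(Jb+nk)/\sigma).$$
By Lemma 2.3, each $\Delta_j$ is at least $-O(b/\sigma)$. So the number of $j$ with $\Delta_j>\delta/2$ is $O((np+(Jb+nk)/\sigma)/\delta)$, which gives the claim. ■

We can now state the main results. From here on $p\ge2$ is arbitrary.

**Theorem 4.4** *Given $P$, $p$, $L$ and $\epsilon$, a deterministic method finds, for every $f\in\mathcal F_p(L)$, a point $x\in P$ with $f(x)\le f^*+\epsilon$. The number of evaluations is*
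$$O\Big(n^{7/2}\log^2(np)\,\big(p^{-1/4}\Lambda+p^{3/4}\log L+p^{9/4}\big)\Big).$$
*In particular, for $p\ge n^{13}$ the coefficient of $\Lambda$ is $O(\sqrt n)$.*

Proof: If $p<256n^6$, the center of gravity method satisfies the bound. Otherwise run Algorithm 4.1. The centerings and fast steps cost $O(Jn^2\sigma/M+kn^2\log(2n))$ evaluations. Lemmas 4.2 and 4.3 bound the number of safe steps. By (9), the total is
$$O\big(n^2\log(2n)\,\Lambda/M+n^5\sigma\log(2n)\,(\Lambda/p+\log L+\sigma+M^2p)\big).$$
Here $\sigma=O(M^2p)$, $n^2/M=O(n^{7/2}p^{-1/4})$ and $n^5\sigma=O(n^{7/2}p^{3/4}\log(np))$. This gives the bound. For $p\ge n^{13}$ we have $p^{-1/4}\log^2(np)=O(p^{-3/13})=O(n^{-3})$. ■

Taking $p=\lceil\Lambda^{2/5}\rceil$ gives the following result.

**Theorem 4.5** *Given $P$, $L$ and $\epsilon$, every $f\in\mathcal A(L)$ can be minimized over $P$ to accuracy $\epsilon$ with*
$$O\big(n^{7/2}\log^2(2n\Lambda)\,(\Lambda^{9/10}+\Lambda^{3/10}\log L)\big)$$
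*evaluations.* ■

For the last upper bound, no constant of $f$ has to be known.

**Theorem 4.6** *For each $P$ there is one deterministic method with the following property. For every convex $f\in C^\infty(2B)$, the best feasible point $x^t$ found after $t$ evaluations satisfies $(f(x^t)-f^*)^{1/t}\to0$.*

Proof: Work in stages $t=2,4,8,\dots$. In stage $t$ put $L=e^{\sqrt t}$ and $\hat f=\frac12+(f-f(0))/(2L)$. For each $1\le i\le\log_2t$, run the method of Theorem 4.4 on $\hat f$ with $p=2^i$. Use the largest $\Lambda$, if there is one, for which its bound is at most $t/i^2$. Stop the run if it exceeds this budget or becomes undefined. The stages up to $t$ cost $O(t)$ evaluations.

Fix $i$. For large $t$ we have $\hat f\in\mathcal F_p(L)$, so the error in $f$ is at most $2e^{\sqrt t-\Lambda}$. As $t\to\infty$, the ratio $\Lambda/t$ tends to a limit of order $2^{i/4}/(i^2n^{7/2}\log^2(n2^i))$. These limits are unbounded in $i$. ■

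## 5. Lower Bounds

Here methods are deterministic, and the output is treated as a last query. The first bound adapts the resisting oracle of Nemirovski and Yudin [10].

**Theorem 5.1** *Let $P$ be the cube inscribed in $B$. On $\mathcal F_p(1)$, every method needs at least $n\Lambda/(13p)-C(n,p)$ evaluations, even if each evaluation returns all derivatives of $f$.*

Proof: We build a maximum $g$ of 1-Lipschitz convex terms during rounds $j=0,\dots,J-1$ of $n$ queries each. Put $w_j=64^{-j}$, $h_j=w_j/(2\sqrt n)$, $z_0=0$, $v_0=0$ and $v_{j+1}=v_j-w_jh_j/2$.

Round $j$ starts by adding the term $v_j+w_j(\|x-z_j\|_\infty-2h_j)$. At its $k$-th query $y$, choose the coordinate $i$, not yet used in this round, for which $|(y-z_j)_i|$ is largest. Let $s_i=\pm1$ be its sign, and add the term
$$v_j+w_j\big(s_i(x-z_j)_i-kh_j/(4n)\big).$$
At the end of the round put $z_{j+1}=z_j-h_js$.

At $y$ the new term is at least $v_j-w_jh_j/4$. It exceeds the later terms of the same round by at least $w_jh_j/(4n)$. Terms of later rounds are at most $v_{j+1}+w_j(d+2h_j)/64$ at $y$, where $d=\|y-z_j\|_\infty$. This is at least $w_jh_j/8$ below the new term if $d\le4h_j$, and below the first term of the round otherwise.

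Put $\mu=w_{J-1}h_{J-1}/(8n)$. Then, within distance $\mu/2$ of a query, $g$ depends only on terms already defined. Moreover $z_J\in P$ and $g(z_J)\le v_{J-1}-w_{J-1}h_{J-1}$. So $g$ exceeds its minimum on $P$ by at least $6\mu$ at every query.

Convolve $g$ with a fixed smooth probability kernel scaled to radius $\mu/8$. Add 5 and multiply by $c(n,p)\mu^p$. The result lies in $\mathcal F_p(1)$, and all its derivatives at a query are determined when that query is made. After $nJ$ queries the error is at least $c'(n,p)\,4096^{-(p+1)J}$. Since $(p+1)\log4096\le13p$, the claim follows. ■

Analytic functions cannot be modified locally, so the second bound needs a different adversary.

**Theorem 5.2** *Let $P=B$. On $\mathcal A(1)$, every method needs $\Omega(\sqrt{\Lambda/\log\Lambda})$ evaluations as $\epsilon\to0$.*

Proof: It suffices to treat $n=1$. Let the number $N$ of queries $y_1,\dots,y_N$ be large. Put $d_k=N^{-4k}$, $m_k=10N-2k$ and $\theta_0=0$. On seeing $y_k$, choose $\theta_k=\theta_{k-1}\pm2d_k$ with $|y_k-\theta_k|\ge2d_k$. Define
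$$B_k(x)=(x-\theta_k)^2+d_k^2,\qquad \mathcal U_k=\{z\in\mathbb C:|\mathrm{Im}\,z|\le(|z-\theta_k|+d_k)/N\}.$$
The sets $\mathcal U_k$ are nested. We answer $y_k$ by a real polynomial $f_k=(x-\theta_k)^{m_k}R_k$ that agrees with all earlier answers, where $\deg R_k\le2k$ and
$$|R_k/(B_1\cdots B_k)-1|=O(k/N^2)\quad\text{on }\mathcal U_k.\tag{11}$$

Start with $R_0=1$. Given $f_k$, put
$$W=\prod_{j\le k}(x-y_j)^2,\qquad Q=(x-\theta_{k+1})^{m_{k+1}}B_{k+1},\qquad u=\frac{(x-\theta_k)^{m_k}}Q-1 .$$
Let $h$ be the sum of the principal parts of $R_ku/W$ at the zeros of $Q$. Then $\tilde R=R_k+R_ku-Wh$ is a polynomial of degree at most $2k$. Set $R_{k+1}=B_{k+1}\tilde R$. Since $f_{k+1}=f_k-W\cdot Qh$ and $Qh$ is a polynomial, the earlier answers are preserved.

To verify (11), put $\rho=d_k/(2N)$. For $|z-\theta_k|\ge\rho$ we have $u(z)=O(N^{-2})$. Let $x\in\mathcal U_k$ with $|x-\theta_k|\ge2\rho$. Cauchy's formula for $h$ gives
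$$|W(x)h(x)|\le O(N^{-2})\max_{|z-\theta_k|=\rho}\Big|R_k(z)\frac{W(x)}{W(z)}\Big|\le O(N^{-2})\prod_{j\le k}(d_j+t_j)^2,$$
where $t_j=|x-\theta_j|$. Here we used $|R_k(z)|=O(\prod d_j^2)$, $|y_j-z|\ge d_j$ and $|z-\theta_j|\le d_j/N$.

On $\mathcal U_k$ we have $|B_j(x)|\ge(1-O(N^{-2}))(d_j^2+t_j^2)$. Moreover
$$\prod_j\frac{(d_j+t_j)^2}{d_j^2+t_j^2}\le\prod_j\big(1+2\min(t_j/d_j,\,d_j/t_j)\big)=O(1),$$
because the $d_j$ decrease geometrically and $t_j=|x-\theta_k|+O(d_j/N^4)$. Hence $|\tilde R-R_k|\le O(N^{-2})|B_1\cdots B_k|$ at $x$. The maximum principle extends this to the disc $|x-\theta_k|\le2\rho$, and (11) follows for $k+1$.

Next we check that $f_N\ge0$ is convex. For real $x$ put $t=|x-\theta_N|>0$. We have $|(\log B_j)'|\le3/t$ and $(\log B_j)''=O(t^{-2})$. Apply Cauchy's estimates to (11) on the disc of radius $t/(2N)$ about $x$. This gives
$$|(\log f_N)'|\ge(5N-O(1))/t,\qquad|(\log f_N)''|=O(N/t^2).$$
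So $f_N''>0$ for $x\ne\theta_N$.

Finally, $f_N$ has degree at most $10N$ and is at most $e^{O(N)}$ on $[-2,2]$. So it is at most $e^{O(N)}$ on the complex disc of radius 3. A factor $e^{-O(N)}$, fixed in advance, places it in $\mathcal A(1)$. We have $f_N(\theta_N)=0$ and $f_N(y_N)\ge d_N^{10N}/2$. The error is therefore at least $e^{-O(N^2\log N)}$. ■

For $n=1$ this bound is almost attained on $\mathcal A(1)$. Bisect to an interval of length $e^{-\sqrt\Lambda}$, and then interpolate at $O(\sqrt\Lambda)$ points.

## 5. Conclusion

Two derivatives do not suffice for the bound $O(\sqrt n\log\frac1\epsilon)$ in LCCO. As $\epsilon\to0$, polynomially many in $n$ do suffice, if evaluations are counted. Infinite smoothness makes the count sublogarithmic, without any nondegeneracy.

The exponents are not settled. For analytic functions and $n\ge2$, the exponent of $\log\frac1\epsilon$ lies between $1/2$ and $9/10$. For finite smoothness, the gain lies between $p^{1/4}$ and $p$, up to logarithms. Our algorithm improves on cutting planes only at very high accuracy, and we have not bounded its arithmetic cost.
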